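# Attaining the Cramér–Rao Bound in Joint Covariance Estimation with Unknown Linear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $K$ Gaussian covariance matrices of size $p\times p$ that lie in an unknown $r$-dimensional affine subspace, from $n$ samples per group. Soloveychik and Wiesel bounded the error of truncated SVD for this problem up to an unspecified factor, assuming a known rank and a well-conditioned signal. We give a polynomial-time estimator that does not use the rank and whose mean squared error is at most $1+o(1)$ times the Cramér–Rao bound at the true parameter. For covariances with eigenvalues in a fixed positive interval, this holds with no condition on the signal when $K\gg p^2$ and $n\gg\min(r,p)$. The same finite-sample bound covers $K\ll p^2$, and also $K\asymp p^2$ when the signal is strong. An unweighted version needs no lower eigenvalue bound and has the exact minimax constant for many groups. We also show that when $K\asymp p^2$ and the signal is weak, every estimator can be forced to miss the Cramér–Rao bound by a large factor.

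## I. Introduction

Covariance matrices must often be estimated from fewer samples than the sample covariance matrix (SCM) needs. A standard remedy is a linear structure, such as a Toeplitz or banded pattern. When the structure is known, weighted least squares attains the Cramér–Rao bound (CRB) as the sample size grows [2].

Soloveychik and Wiesel [1] proposed to learn the structure from $K$ populations that share it. They stack the vectorized SCMs into an $l\times K$ matrix, $l=p(p+1)/2$, and apply truncated SVD (TSVD). Their main theorem assumes that $K\ge l$, that the rank and the offset are known, and that the true matrix $Y$ satisfies $\sigma_1(Y)/\sigma_r(Y)\le\kappa\sqrt K$ and $\sigma_r(Y)\ge\epsilon$. It states that with probability at least $1-2e^{-cp}$,
$$\|\widehat Y-Y\|_F^2\le C_1\overline\lambda^2(\kappa+\overline\lambda)^2\,\frac{r(K+C_2l)}{n},\tag{1}$$
where $\overline\lambda$ bounds the eigenvalues of the covariances. This has the order of the CRB, but not its value.

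The factor involving $\kappa$ can be removed by a standard low-rank argument, as in [3]. Related results for sums of Kronecker products [4], [5] also give rates up to constants. Exact asymptotic errors are known for signals of fixed rank when the noise is white [6], has one covariance shared by all columns [7], is separable [8], or has blockwise constant variances [9]. In matrix completion, the CRB is attained for strong incoherent signals [10]. Subspace recovery under heterogeneous noise is studied in [11], [12], and testing the dimension $r$ in [13]. These results do not give efficiency in the present model. Here each column has its own non-Gaussian noise, whose covariance depends on the unknown signal, and the rank may grow.

Our goal is to replace the right side of (1) by the CRB itself, with leading constant one. We bound the mean squared error (MSE), which is the quantity that the CRB concerns. The main difficulty comes from weak components of the signal. Their directions cannot be estimated consistently, so linearization around a pilot estimate fails. We shrink these components and prove that the variance saved pays for their misalignment. The construction uses four known ideas: weighting [2], matrix shrinkage [14], recursive estimation [15], and removing bias by multiplying independent samples [12].

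Section II states the problem and Section III gives the lower bounds. Section IV presents the algorithm and the main result, Theorem 3. The remaining proofs are in the Appendices.

### A. Notations

We identify the symmetric $p\times p$ matrices isometrically with $\mathbb R^l$. The columns $Z_k$ of $Z\in\mathbb R^{l\times K}$ are thus also read as symmetric matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm of a vector. For a self-adjoint operator, $|\Delta|=(\Delta^2)^{1/2}$. The orthogonal projector onto $U$ is $P_U$, and $P_U^\perp=I-P_U$.

We put $\operatorname{sym}A=(A+A^T)/2$. The map $\operatorname{clip}_{[a,b]}$ moves each eigenvalue to the nearest point of $[a,b]$. The letters $c,C$ denote positive universal constants. For $\chi\ge1$, $C_\chi$ and $1/c_\chi$ denote positive quantities bounded by $C\chi^C$. All of these may change from line to line.

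## II. Problem Formulation and Examples

We observe independent vectors $x_k^i\sim N(0,Q_k)$ with $Q_k\succ0$, for $k\le K$ and $i\le n$. Let $Y=[Q_1,\dots,Q_K]\in\mathbb R^{l\times K}$.

**Assumption 1.** Bounds $\underline\lambda I\preceq Q_k\preceq\overline\lambda I$ with $\underline\lambda>0$ are known. We write $\chi=\overline\lambda/\underline\lambda$.

Let the columns of $H\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. The affine hull of the $Q_k$ has dimension $r=\operatorname{rank}(YH)$, and we take $r\ge1$. Let $U$ be the column space of $YH$. Let $V\subset\mathbb R^K$ be the span of $\mathbf 1$ and the rows of $Y$, so that $\dim V=r+1$. Define
$$s=\min(l,K-1),\qquad m=\max(l,K-1),\qquad \gamma=\sqrt{\frac{s+\log^2m}{m}},$$
$$\rho=\frac{n\,\sigma_r^2(YH)}{\overline\lambda^2m},\qquad h_k=(P_V)_{kk},\qquad h=\frac1{r+1}\sum_kh_k^2\le1.$$
We always have $\gamma\le2$, and $\gamma\to0$ when $K/l$ tends to $0$ or $\infty$. The number $\rho$ is the signal-to-noise ratio of the weakest component, and $h$ is an average leverage. None of $r,U,V,\rho,h$ is known to the estimator.

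Three examples illustrate the parameters.

- **Diagonal or Toeplitz in an unknown basis.** Here $r\le p$, and $\rho$ may be arbitrarily small.
- **Proportional covariances.** If $Q_k=z_kQ$ with nonconstant $z_k$, then $r=1$.
- **Unknown clusters.** If the groups form $r+1$ equal clusters with affinely independent covariances, then $h=(r+1)/K$.

## III. Lower Performance Bounds

The tangent space of the model at $Y$ is $T=\{Z:P_U^\perp ZP_V^\perp=0\}$. Its dimension is
$$d=rK+(r+1)(l-r),\qquad rm\le d\le3rm.$$
Define the operator $\Omega$ by $(\Omega Z)_k=Q_kZ_kQ_k$. The matrices $D_i=[x_1^ix_1^{iT},\dots,x_K^ix_K^{iT}]$ are i.i.d., with mean $Y$ and covariance $2\Omega$. The Fisher information is $\frac n2\Omega^{-1}$. The bound of [1, Sec. III], with the unknown offset included, therefore reads
$$\mathrm{CRB}=\frac2n\,\mathcal C(\Omega),\qquad \mathcal C(\Omega)=(P_T\Omega^{-1}P_T)^\dagger=\Omega^{1/2}P_{\Omega^{-1/2}T}\,\Omega^{1/2}.\tag{2}$$
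Since $\mathcal C(\Omega)\preceq\Omega$ has range $T$, we have the Gauss–Markov inequality
$$\mathcal L\,\mathcal C(\Omega)\mathcal L^*\preceq\Pi\Omega\Pi^*\quad\text{whenever the linear maps }\mathcal L,\Pi\text{ agree on }T.\tag{3}$$

Let $B=\operatorname{Tr}(\mathrm{CRB})$. Let $B_0$ be the same quantity when the affine subspace is known, obtained by replacing $T$ with $U^K$. By (2),
$$\frac{2\underline\lambda^2d}n\le B\le\frac{2\overline\lambda^2d}n,\qquad B_0\le B\le B_0+\frac{2\overline\lambda^2(r+1)l}n.\tag{4}$$

The CRB concerns unbiased estimators. The following application of the van Trees inequality makes it a benchmark for all estimators when $K\gg l$.

**Theorem 1.** *Fix $Y$ and $0<\eta\le1/2$. Consider all $Y'$ with $Q_k'-Q_k\in U$ and $(1-\eta)Q_k\preceq Q_k'\preceq(1+\eta)Q_k$. Every estimator satisfies*
$$\sup_{Y'}\mathbb E_{Y'}\|\widehat Y-Y'\|_F^2\ge B_0\Big[(1-\eta)^{-2}+\frac{C\min(r,p)}{n\eta^2}\Big]^{-1}.$$

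In two other regimes the CRB cannot be attained uniformly.

**Theorem 2.** *Fix the bounds in Assumption 1.*

*(a) For every $L>1$ there is $C_L$ with the following property. If $s\ge C_L$ and $m/s\le\chi^2/C_L$, then for all sufficiently large $n$, every estimator has MSE at least $LB$ at some $Y$ with $r=2$.*

*(b) If $\chi\ge3$, $K\ge\chi l$ and $2n\le r<p$, then every estimator has MSE at least $\frac{\chi n}{96r}B$ at some $Y$ of affine dimension $r$.*

Both proofs are in Appendix A.

## IV. Recursive Shrinkage Algorithm

### A. The Basic Algorithm

Rescale the data so that $\overline\lambda=1$. For $Z\in\mathbb R^{l\times K}$, let $Z^\circ=ZH$ if $l\le K-1$, and $Z^\circ=(ZH)^T$ otherwise. Thus $Z^\circ$ is $s\times m$. For symmetric $F,F'$ of sizes $s$ and $m$, let $F\otimes F'$ send $Z$ to the matrix $Z'$ with $Z'\mathbf 1=0$ and $Z'^\circ=FZ^\circ F'$. Put
$$f_\tau(x)=\tau/\max(x,\tau),$$
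and let $C_0$ be a sufficiently large universal constant.

For each $i=3,\dots,n$, set $j=\lfloor(i-1)/2\rfloor$. Let $S_1$ be the average of $D_1,\dots,D_j$, let $S_2$ be the average of $D_{j+1},\dots,D_{2j}$, and let $\bar S=(S_1+S_2)/2$. Perform three steps.

1. **Structure.** With $\tau=16\chi^7C_0\gamma m/j$ and $\tau'=C_0m/j$, set
$$F=f_\tau\big(\operatorname{sym}(S_1^\circ S_2^{\circ T})\big),\qquad F'=f_{\tau'}(\bar S^{\circ T}\bar S^\circ),\qquad \mathcal N=F\otimes F'.$$
2. **Weights.** Let $[\check Q_1,\dots,\check Q_K]$ be the TSVD estimate that keeps the column mean of $\bar S$ and the singular values of $\bar S^\circ$ exceeding $\sqrt{\tau'}$. With $\beta=C_0(\sqrt{p/j}+p/j)$, set
$$\widetilde Q_k=\operatorname{clip}_{[1/\chi,1]}\Big(\bar S_k+\operatorname{clip}_{[-\beta,\beta]}(\check Q_k-\bar S_k)\Big),\qquad(\widetilde\Omega Z)_k=\widetilde Q_kZ_k\widetilde Q_k.$$
3. **Filter.** Set
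$$\mathcal A_i=I-\widetilde\Omega\,(I-\mathcal N+\mathcal N\widetilde\Omega)^{-1}\mathcal N.\tag{5}$$

The output is
$$\widehat Y=\frac1{n-2}\sum_{i=3}^n\mathcal A_iD_i.$$

The inverse in (5) exists because $\|\mathcal N(I-\widetilde\Omega)\|_2\le1-\chi^{-2}$. Each step uses eigendecompositions and one linear system of size $Kl$, so the running time is polynomial. The *unweighted* version takes $\widetilde\Omega=I$ and puts $\chi=1$ in $\tau$. It uses only $\overline\lambda$.

### B. Why Is Truncation Not Enough?

Let $R=\frac1n\sum_iD_i-Y$. The centered error of rank-$r$ TSVD has rank at most $2r$ and spectral norm at most $2\|R\|_2$. Its total squared error is therefore at most $(8r+1)\|R\|_2^2$. By Appendix B, this is at most $C\overline\lambda^2r(K+l)/n$ with probability at least $1-2e^{-c\sqrt m}$. This recovers the rate in (1) with no assumption on the signal.

However, TSVD is not efficient. It is the Euclidean projection onto the model, so the delta method and Fatou's lemma give $\liminf_{n\to\infty}n\,\mathrm{MSE}\ge2\operatorname{Tr}(P_T\Omega)$. Take $Q_k=z_kQ$, with nonconstant $z_k\in[1,2]$ and $Q=\operatorname{diag}(\sqrt p,1,\dots,1)$. Then
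$$2\operatorname{Tr}(P_T\Omega)\ge2\frac{\operatorname{Tr}Q^4}{\operatorname{Tr}Q^2}\sum_kz_k^2\ge p\sum_kz_k^2,\qquad nB_0=\frac{2\operatorname{Tr}Q^2}{p}\sum_kz_k^2\le4\sum_kz_k^2.$$
By (4), for large $K$ the asymptotic MSE of TSVD is at least $p/5$ times $B$.

### C. Upper Performance Bound

Define
$$\delta_0=\min\{\gamma\log(2+1/\gamma),\ \rho^{-1/3}\}+\frac1m+\frac1n,\qquad \delta_1=\sqrt{\frac{\min(r,p)}n}+\min\Big\{\sqrt{\frac{hp}n},\ \frac lm\Big\}.$$

**Theorem 3.** *Let $n\ge3$.*

*(a) Under Assumption 1, for every self-adjoint $\mathcal M$ with $(2\chi^2)^{-1}I\preceq\mathcal M\preceq I$,*
$$\mathbb E\big\langle\widehat Y-Y,\mathcal M(\widehat Y-Y)\big\rangle\le\big(1+C_\chi(\delta_0+\delta_1)\big)\operatorname{Tr}(\mathcal M\cdot\mathrm{CRB}).$$

*(b) Assuming only $Q_k\preceq\overline\lambda I$, the unweighted version satisfies*
$$\mathbb E\|\widehat Y-Y\|_F^2\le(1+C\delta_0)\,\frac{2\overline\lambda^2d}n.$$

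Part (a) covers the Frobenius loss, the half-vectorized loss of [1], and, with $\mathcal M=\underline\lambda^2\Omega^{-1}$, the relative loss $\sum_k\|Q_k^{-1/2}\widehat Q_kQ_k^{-1/2}-I\|_F^2$.

*Proof.* Take $\overline\lambda=1$. The proof has three stages. We first establish two deterministic inequalities, then control the noise at one step, and finally sum over the steps.

**First stage.** Put $\Delta=\Omega-\widetilde\Omega$, with diagonal blocks $\Delta_k$, and
$$w=\sum_k\big(r\|\Delta_k\|_2+h_k\|\Delta_k\|_*\big),\qquad v_*=\operatorname{Tr}(\mathcal M\,\mathcal C(\Omega)).$$
Since $\|\Delta\|_2\le1$, we have $w\le Cd$.

**Lemma 1.** *Let $0\preceq\mathcal N\preceq I$ and $\mathcal N\succeq P_T^\perp+\mathcal E_+-\mathcal E_-$, where $\mathcal E_\pm\succeq0$. The filter $\mathcal A$ in (5) satisfies $\|\mathcal A\|_2\le\chi^2$, $\|(\mathcal A-I)Y\|_F\le\chi^2\|\mathcal NY\|_F$, and*
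$$\operatorname{Tr}(\mathcal{MA}\Omega\mathcal A^*)\le v_*+2\chi^4w+2\chi^8\operatorname{Tr}\mathcal E_--\frac{\operatorname{Tr}\mathcal E_+}{8\chi^6}.$$

*Proof.* Write $\mathcal A=I-\mathcal{JN}$ with $\mathcal J=\widetilde\Omega(I-\mathcal N+\mathcal N\widetilde\Omega)^{-1}$. The singular values of $\mathcal J$ lie in $[1/(2\chi^2),\chi^2]$, which gives the bias bound.

Put $\mathcal W=\mathcal A\widetilde\Omega$. For invertible $\mathcal N$,
$$\mathcal W=\widetilde\Omega-\widetilde\Omega(\mathcal N^{-1}-I+\widetilde\Omega)^{-1}\widetilde\Omega.$$
Hence $0\preceq\mathcal W\preceq\widetilde\Omega$, and the differential in $\mathcal N$ is $-\mathcal J(\mathrm d\mathcal N)\mathcal J^*$. Both facts extend to singular $\mathcal N$ by continuity. In particular, $\|\mathcal A\|_2\le\chi^2$.

At $\mathcal N=P_T^\perp$, the filter is the identity on $T$ and vanishes on $\widetilde\Omega T^\perp$, so $\mathcal W=\mathcal C(\widetilde\Omega)$. Integrating along the segment from $P_T^\perp$ to $\mathcal N$ gives
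$$\mathcal A\widetilde\Omega\mathcal A^*=\mathcal W\widetilde\Omega^{-1}\mathcal W\preceq\mathcal W\preceq\mathcal C(\widetilde\Omega)+\int_0^1\mathcal J_t(\mathcal E_--\mathcal E_+)\mathcal J_t^*\,\mathrm dt.\tag{6}$$

It remains to replace $\widetilde\Omega$ by $\Omega$. The $k$th diagonal block of $P_T$ is $P_U+h_kP_U^\perp$. Therefore
$$\operatorname{Tr}\big(P_T\,\Omega'^{-1}|\Delta|\,\Omega'^{-1}\big)\le\chi^4w\quad\text{for }\Omega'\in\{\Omega,\widetilde\Omega\}.$$
Using $\mathcal W^2\preceq\mathcal W$, $\mathcal C(\widetilde\Omega)\preceq P_T$ and (6), we get
$$\operatorname{Tr}(\mathcal{MA}\Delta\mathcal A^*)\le\operatorname{Tr}\big(\mathcal W^2\widetilde\Omega^{-1}|\Delta|\widetilde\Omega^{-1}\big)\le\chi^4w+\chi^8\operatorname{Tr}\mathcal E_-.$$
Next, (3) with $\Pi=\mathcal C(\Omega)\Omega^{-1}$ gives $\mathcal C(\widetilde\Omega)\preceq\Pi\widetilde\Omega\Pi^*=\mathcal C(\Omega)-\Pi\Delta\Pi^*$. Since $\mathcal C(\Omega)^2\preceq P_T$, it follows that $\operatorname{Tr}(\mathcal M\,\mathcal C(\widetilde\Omega))\le v_*+\chi^4w$. Combining these two bounds with (6) proves the lemma. ∎

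The next lemma is the key step. The quantity $\Phi$ is a soft count of the weak components. It controls the bias, the misalignment and the saving in variance together.

**Lemma 2.** *Let $X$ have rank $r$, and let $P$ project onto the orthogonal complement of its column space. Let the rows of $E$ lie in the row space of $X$. Suppose that*
$$G=XX^T+XE^T+EX^T+\Xi,\qquad\Xi=\Xi^T,\qquad\|\Xi\|_2\le\varepsilon\tau,\qquad0<\varepsilon\le1.$$
*Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $G$. Put $F=f_\tau(G)$ and $\Phi=\sum_{a\le r}f_\tau(\mu_a)$. Then $\operatorname{rank}(I-F)\le r$ and*
$$\|FX\|_F^2\le16\tau\Phi+6\|E\|_F^2.\tag{7}$$
*Moreover, $F\succeq P+F_+-F_-$ for some $F_\pm\succeq0$ with*
$$\operatorname{Tr}F_+\ge\frac\Phi2,\qquad\operatorname{Tr}F_-\le4\varepsilon^2\Phi+\frac{34\|E\|_F^2}{\varepsilon^2\tau}.\tag{8}$$

*Proof.* Since $PGP=P\Xi P$, we have $\mu_a\le\tau$ for $a>r$. This is the rank claim.

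Put $Z=X+E$. It has rank at most $r$, and $ZZ^T=G-\Xi+EE^T$. Let $z_1,\dots,z_r$ be orthonormal leading eigenvectors of $ZZ^T$, with eigenvalues $\zeta_a$, and put $y_a=|Fz_a|\le1$. Since $F^2G\preceq\tau F$,
$$\|FZ\|_F^2=\sum_a\zeta_ay_a^2=\sum_az_a^TF^2(G-\Xi+EE^T)z_a\le2\tau\sum_ay_a+\|E\|_F^2.$$
We have $2\tau y_a\le\frac12\zeta_ay_a^2+2\tau f_\tau(\zeta_a)$. Also $G\preceq ZZ^T+\tau I$ gives $\mu_a\le\zeta_a+\tau$, and hence $f_\tau(\zeta_a)\le2f_\tau(\mu_a)$. Thus $\|FZ\|_F^2\le8\tau\Phi+2\|E\|_F^2$, and (7) follows.

Now put $G_+=(G-\tau I)_+=G(I-F)$ and $t=\operatorname{Tr}(PG_+)$. Let $u_a$ be the eigenvectors of $G$. Using $PX=0$ and then Cauchy–Schwarz,
$$\begin{aligned}t&=-\operatorname{Tr}(PEX^TF)+\operatorname{Tr}\big(P\Xi(I-F)\big)\\&\le\|E\|_F\|FX\|_F+\varepsilon\tau\sum_{\mu_a>\tau}\frac{\mu_a-\tau}{\mu_a}|Pu_a|\\&\le\|E\|_F\|FX\|_F+\varepsilon\sqrt{t\tau\Phi}.\end{aligned}$$
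By (7), it follows that
$$t\le2\|E\|_F\|FX\|_F+\varepsilon^2\tau\Phi\le2\varepsilon^2\tau\Phi+17\varepsilon^{-2}\|E\|_F^2.$$

With $\bar P=I-P$, we have $G_+\preceq2(PG_+P+\bar PG_+\bar P)$. Therefore
$$F=(I+G_+/\tau)^{-1}\succeq\big(I+2PG_+P/\tau+2\bar PG_+\bar P/\tau\big)^{-1}.$$
The right side is block diagonal. Its block on the range of $P$ is $P-F_-$, where $F_-\succeq0$ and $\operatorname{Tr}F_-\le2t/\tau$. Call the other block $F_+$. By interlacing,
$$\operatorname{Tr}F_+\ge\sum_{a\le r}\big(1+2(\mu_a-\tau)_+/\tau\big)^{-1}\ge\Phi/2.\qquad∎$$

**Second stage.** Fix a step $i$, and note that $j\ge i/4$. Put $X=Y^\circ$, $R_a=S_a^\circ-X$, $\bar R=(R_1+R_2)/2$ and $\Xi=\operatorname{sym}(R_1R_2^T)$.

**Lemma 3.** *The event $\mathcal G=\{\|\bar R\|_2^2\le\tau',\ \|\Xi\|_2\le C_0\gamma m/j\}$ has probability at least $1-m^{-8}$, and $\mathbb E\|\bar R\|_F^4\le Cm^4/j^2$. These claims use only $Q_k\preceq I$. Under Assumption 1,*
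$$w_i:=\mathbb E[w1_{\mathcal G}]\le Cd\Big(\sqrt{\min(r,p)/i}+\min\{\sqrt{hp/i},\ l/m\}\Big).$$

The proof is in Appendix B. We use the lemma to bound
$$v_i=\mathbb E\operatorname{Tr}(\mathcal{MA}_i\Omega\mathcal A_i^*),\qquad b_i^2=\mathbb E\|(\mathcal A_i-I)Y\|_F^2.$$

By the definition of $F'$, we always have
$$\|XF'\|_2\le\sqrt{\tau'}+\|\bar R\|_2.\tag{9}$$
Also $\|\mathcal NY\|_F=\|FXF'\|_F\le\sqrt r\|XF'\|_2$. By Lemmas 1 and 3 and Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $C_\chi m^{-6}$ to $v_i$ and at most $C_\chi r/(m^2i)$ to $b_i^2$.

Let $P$ be as in Lemma 2, and let $P'$ project onto $\ker X$. Then $P_T^\perp=P\otimes P'$. On $\mathcal G$, Lemma 2 applies to $G=\operatorname{sym}(S_1^\circ S_2^{\circ T})$ with
$$E=\bar R(I-P'),\qquad\varepsilon=1/(16\chi^7).$$
The covariance of $\bar R$ is at most $I/j$, so $\mathbb E\|E\|_F^2\le rs/j$. On $\mathcal G$ we also have $\operatorname{rank}(I-F')\le r$, by Weyl's inequality.

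*A bound for every signal.* On $\mathcal G$,
$$\begin{aligned}\mathcal N-P_T^\perp&=(F-P)\otimes F'+P\otimes(F'-P')\\&\succeq F_+\otimes F'-\big[F_-\otimes F'+P\otimes(I-F')\big].\end{aligned}\tag{10}$$
Thus Lemma 1 applies with
$$\operatorname{Tr}\mathcal E_+\ge(m\Phi-r^2)/2,\qquad\operatorname{Tr}\mathcal E_-\le m\operatorname{Tr}F_-+rs.$$
By (8), the resulting coefficient of $m\Phi$ is
$$8\chi^8\varepsilon^2-\frac1{16\chi^6}=-\frac1{32\chi^6}.$$
Put $\phi_i=\mathbb E[\Phi1_{\mathcal G}]\le r$. Taking expectations, and using (7) for the bias, we obtain
$$v_i\le v_*-c_\chi m\phi_i+C_\chi(w_i+d\gamma),\qquad b_i\le C_\chi\Big(\sqrt{\gamma m\phi_i/i}+\gamma\sqrt{d/i}\Big).\tag{11}$$

*A bound for strong signals.* Write $\sigma=\sigma_r(X)$. We have
$$F-P=F\bar P+\bar PFP-P(I-F)P.$$
Since $\operatorname{Tr}(I-F)\le r$, we get $\operatorname{Tr}(P(I-F))\le\operatorname{Tr}(\bar PF)$. Hence
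$$\|F-P\|_*\le3\|F\bar P\|_*\le3\sqrt r\,\|FX\|_F/\sigma.$$
The same argument applies to $F'-P'$. On $\mathcal G$ we have $\|E\|_F^2\le r\tau'$, so (7) and (9) bound both $\|FX\|_F^2$ and $\|XF'\|_F^2$ by $C_\chi d/i$. The identity in (10) now gives
$$\|\mathcal N-P_T^\perp\|_*\le C_\chi d\sqrt{n/(i\rho)}.$$
For the bias, $X=XX^\dagger X$ gives
$$\|FXF'\|_F\le\|FX\|_F\min\{1,\|XF'\|_2/\sigma\}.$$
Apply Lemma 1 with $\mathcal E_+=0$ and $\mathcal E_-=|\mathcal N-P_T^\perp|$. Since $\min(1,\sqrt x)\le x^{1/3}$,
$$v_i\le v_*+C_\chi\Big(w_i+d\sqrt{\frac n{i\rho}}+\frac dm\Big),\qquad b_i\le C_\chi\sqrt{\frac di}\Big[\Big(\frac n{i\rho}\Big)^{1/3}+\frac1m\Big].\tag{12}$$

**Third stage.** The filter $\mathcal A_i$ depends only on $D_1,\dots,D_{i-1}$. The terms $\mathcal A_i(D_i-Y)$ are therefore martingale differences. If $\mathcal R$ denotes the risk in part (a), then
$$\sqrt{\mathcal R}\le\frac1{n-2}\Big[\Big(2\sum_iv_i\Big)^{1/2}+\sum_ib_i\Big].$$
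By (11), $v_i\le C_\chi d$ and $b_i\le C_\chi\sqrt{d/i}$. Both terms in the bracket are thus at most $C_\chi\sqrt{dn}$, and squaring gives
$$\mathcal R\le\frac2{(n-2)^2}\sum_i\big(v_i+C_\chi\sqrt{dn}\,b_i\big).\tag{13}$$
Lemma 3 gives $\sum_iw_i\le Cdn\delta_1$.

First insert (11) into (13). Since $m\phi_i\le d$, the terms containing $\phi_i$ satisfy
$$C_\chi\sqrt{m\phi_i}\sqrt{d\gamma n/i}-c_\chi m\phi_i\le C_\chi d\min\{\gamma n/i,\sqrt{\gamma n/i}\}.$$
Their sum is at most $C_\chi dn\gamma\log(2+1/\gamma)$. The other terms containing $\gamma$ sum to at most $C_\chi dn\gamma$.

When $\rho\ge1$, we may insert (12) instead. The terms containing $\rho$ or $1/m$ then sum to at most $C_\chi dn(\rho^{-1/3}+1/m)$. When $\rho<1$, the first bound is already of this order or smaller. Taking the better bound,
$$\mathcal R\le\frac{2v_*}{n-2}+C_\chi\frac dn(\delta_0+\delta_1).$$
Since $v_*\ge d/(2\chi^4)$, part (a) follows.

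For part (b), we have $\mathcal A_i=I-\mathcal N$ and $\Omega\preceq I$. Hence
$$\operatorname{Tr}(\mathcal A_i\Omega\mathcal A_i^*)\le\operatorname{Tr}(I-\mathcal N)\le d+\operatorname{Tr}\mathcal E_--\operatorname{Tr}\mathcal E_+.$$
This replaces Lemma 1. The second and third stages then apply with $\mathcal M=I$, $\chi=1$, $w=0$ and $v_*=d$. ∎

**Corollary 1.** *For bounded $\chi$, the MSE of $\widehat Y$ is at most $(1+o(1))B$, uniformly in $Y$, in each of the following regimes:*

1. *$K/l\to\infty$ and $n/\min(r,p)\to\infty$;*
2. *$l/K\to\infty$ and $n/(\min(r,p)+hp)\to\infty$;*
3. *$\rho\to\infty$, $m\to\infty$ and $n/(\min(r,p)+hp)\to\infty$.*

*In the first regime, the minimax MSE over all $Q_k\preceq\overline\lambda I$ of affine dimension at most $r$ equals $(2+o(1))\overline\lambda^2rK/n$.*

*Proof.* In each regime, $\delta_0+\delta_1\to0$. The minimax upper bound is Theorem 3(b), extended to affine dimension zero by Fatou's lemma. For the lower bound, apply Theorem 1 with all $Q_k$ arbitrarily close to $(1-\eta)\overline\lambda I$, and let $\eta\to0$ slowly. ∎

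In the first regime the estimator asymptotically matches the CRB of an observer who knows the subspace. By Theorem 1, this cannot be improved uniformly over a neighborhood of $Y$. By Theorem 2, neither $\delta_0$ nor $\delta_1$ can be deleted from Theorem 3(a), and its constant must grow at least as a power of $\chi$.

## V. Conclusion

The CRB for joint covariance estimation can be attained in polynomial time without knowing the rank or the offset. When the number of groups is far from $p^2$, no assumption on the signal strength is needed. We do not claim that the remainder terms or the power of $\chi$ are optimal, and we have not tested the algorithm numerically. It remains open whether a fixed ratio $K/l$, large in terms of $\chi$, already permits uniform efficiency.

## Appendix A

*Proof of Theorem 1.* Write $Q_k'=Q_k^{1/2}(I+\Theta_k)Q_k^{1/2}$, where $\Theta_k$ ranges over the $r$-dimensional space $Q_k^{-1/2}UQ_k^{-1/2}$. When $\|\Theta_k\|_2\le\eta$, the Fisher information in orthonormal coordinates is at most $\frac n2(1-\eta)^{-2}I$.

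A standard Gaussian element of this space has expected spectral norm at most $C\sqrt{\min(r,p)}$. The bound in $r$ follows from the Frobenius norm. The bound in $p$ follows from Jensen's inequality and the norm of a full Gaussian symmetric matrix. Let $g$ be the centered Gaussian density on this space with standard deviation $\varsigma=c\eta/\sqrt{\min(r,p)}$. It gives mass at least $1/2$ to $\{\|\Theta\|_2\le\eta/2\}$.

Give the $\Theta_k$ independent priors proportional to $\varphi^2g$, where $\varphi(\Theta)=\min\{1,(2-2\|\Theta\|_2/\eta)_+\}$. The prior information in a unit direction $e$ is at most
$$2\int\big(2\partial_e\varphi-\varphi\langle\Theta,e\rangle/\varsigma^2\big)^2g\le C\min(r,p)/\eta^2.$$
The van Trees inequality [16] bounds the Bayes error matrix from below by the inverse of the sum of the mean Fisher information and the prior information. Mapping back to the $Q_k'$ and taking the trace proves the claim. ∎

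*Proof of Theorem 2(a).* Scale so that $\underline\lambda=1$. We may assume $\chi\ge6$ and $p\ge3$. Let $u\le s$ be a large integer, and put
$$l'=(p-1)(p-2)/2,\qquad\alpha=1/10,\qquad\theta=\alpha/\sqrt{ul'}.$$
Let $W$ be a symmetric matrix of size $p-1$ with zero diagonal and independent uniform entries $\pm1/\sqrt2$ above it. For nonconstant $v\in\{\pm1\}^u$, set $Q_k=I$ for $k>u$, and
$$Q_k=\operatorname{diag}\Big(\frac\chi2\big(1+\alpha v_k/\sqrt n\big),\ 2\big(I+v_k\sqrt{\theta/n}\,W\big)\Big),\qquad k\le u.$$
For large $n$, Assumption 1 holds and $r=2$.

*The risk.* Let $\mathbb P_v$ be the law of the data averaged over $W$, and let $\mathbb P_0$ be the law with $v=0$. For centered Gaussian densities indexed by their covariances, and small $A,A'$,
$$\int g_{I+A}\,g_{I+A'}/g_I=\det(I-AA')^{-1/2}.$$
The first coordinate is independent of the others. Bound the divergence of the others by the logarithm of the second moment of their likelihood ratio. With $W'$ an independent copy of $W$,
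$$\limsup_{n\to\infty}\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\frac{\alpha^2u}4+\log\mathbb E e^{\theta u\langle W,W'\rangle/2}\le\frac{\alpha^2u}4+\frac{\theta^2u^2l'}8<\alpha^2u.$$
By the Varshamov–Gilbert bound, there are at least $2^{u/8}-2$ nonconstant sign vectors at mutual Hamming distance at least $u/8$. By Fano's inequality [17], every test among them has error probability at least $1/2$. The $(1,1)$ entries of the $Q_k$ depend only on $v$. Hence some pair $(v,W)$ has MSE at least $c\chi^2u/n$.

*The CRB.* The space $T$ does not depend on $n$, and $\Omega$ converges to a diagonal operator, so we compute at the limit. The space $V$ consists of the vectors that are constant on each of the three clusters of groups. Split $\operatorname{Tr}\mathcal C(\Omega)$ by coordinates.

- Outside the first row and column of the groups $k\le u$, the entries of $\Omega$ are at most $4$. By (2), these coordinates contribute at most $4d\le Cm$.
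- For $Z\in T$, each coordinate $(1,a)$ with $a>1$ is constant within clusters. Applying (3) to cluster averages bounds the contribution of these coordinates by $2p\chi\le C(m+\chi^2)$.
- For the coordinate $e=e_1e_1^T$, put
$$\psi=\operatorname{diag}\Big(0,\ \frac{\chi/2-1}{p-1}I+\frac{\alpha\chi}{4\sqrt\theta\,l'}W\Big).$$
Then $e-\psi\perp U$ and $\|\psi\|_F^2\le C\chi^2\sqrt{u/l}$. Viewing $e,\psi$ as vectors, $e^TZ=e^TZP_V+\psi^TZP_V^\perp$ for $Z\in T$. By (3), the groups $k\le u$ contribute at most $C\chi^2(1+u\sqrt{u/l})$.

Thus, for large $n$,
$$\frac{\mathrm{MSE}}B\ge c\Big(\frac m{\chi^2u}+\frac1u+\sqrt{\frac ul}\Big)^{-1}.$$
Take $u=\lfloor\eta s\rfloor$ with $\eta$ small in terms of $L$, and then take $C_L$ large. ∎

*Proof of Theorem 2(b).* Put $a=(\chi-1)/(\chi+1)\ge1/2$, and scale the eigenvalue interval to $[1-a,1+a]$. Draw $u_k$ independently and uniformly from the sphere of radius $a$ in $\mathbb R^r$, and set
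$$Q_k=\operatorname{diag}\left(\begin{pmatrix}I_r&u_k\\u_k^T&1\end{pmatrix},I_{p-r-1}\right).$$
The affine dimension is almost surely $r$. Each group is a linear regression with standard Gaussian design and noise variance $1-a^2\le4/\chi$. Hence $B_0\le8Kr/(\chi n)$, and (4) gives $B\le24Kr/(\chi n)$.

The posterior is invariant under changing the sign of the component of $u_k$ orthogonal to its $n$ design vectors. The Bayes risk is therefore at least $2Ka^2(1-n/r)\ge K/4$, which proves the claim. ∎

## Appendix B

We use the following published result. Here $\|\cdot\|_{\psi_1}$ is the subexponential norm.

**Theorem 4** ([18, Theorem 1]). *Let $a\le b$ and $L\ge1$. Let $\xi_1,\dots,\xi_b\in\mathbb R^a$ be independent, with $\|\langle\xi_k,y\rangle\|_{\psi_1}\le L$ for all unit $y$ and*
$$\mathbb P\big(\max_k|\xi_k|>L(ab)^{1/4}\big)\le e^{-\sqrt a}.$$
*Then, with probability at least $1-2e^{-c\sqrt a}$,*
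$$\Big\|\sum_k(\xi_k\xi_k^T-\mathbb E\xi_k\xi_k^T)\Big\|_2\le CL^2\sqrt{ab}.$$

Both $a$ and $b$ may be increased by padding with zeros. We also use two standard tail bounds.

- If $Q\preceq I$, the SCM $S$ of $j$ Gaussian samples satisfies, with probability at least $1-e^{-t}$ [19],
$$\|S-Q\|_2\le C\Big(\sqrt{(p+t)/j}+(p+t)/j\Big).\tag{14}$$
- Independent variables with $\|\zeta_k\|_{\psi_1}\le1$ satisfy, with probability at least $1-e^{-t}$ [20, Theorem 3.1],
$$\sum_{k\le K}\zeta_k^2\le C(K+t^2).\tag{15}$$

*Proof of Lemma 3.* Let $N_1=\sqrt j(S_1-Y)$ and $N_2=\sqrt j(S_2-Y)$, with columns $e_k$ and $e_k'$. These columns are independent and centered, with covariance at most $2I$. Their unit marginals are Gaussian quadratic forms with $\psi_1$ norm at most $C$. Moreover,
$$\mathbb P\big(|e_k|>C(p+t)\big)\le e^{-t}.\tag{16}$$
For $j\ge p$, this follows from (14) and $\|S-Q\|_F\le\sqrt p\|S-Q\|_2$. For $j<p$, use $\|S-Q\|_F\le\sqrt j\|S\|_2+\sqrt p$ instead. The fourth-moment claim follows from (16).

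Put $q=\lceil C_1\gamma^2m\rceil$. Take $C_1\ge2$ large enough that $2e^{-c\sqrt q}\le m^{-8}/20$.

*The spectral norms.* Apply Theorem 4 with $a=b=\max(K,l,q)\le Cm$. Its hypothesis follows from (16) with $t=\sqrt a+\log K$. Each of $N_1,N_2$ therefore has squared spectral norm at most $Cm$, with probability at least $1-2e^{-c\sqrt a}$. This gives the bound on $\bar R$. With $j=n$, it also gives the bound used in Section IV-B.

*The product when $l\le K-1$.* Apply Theorem 4 to $e_k+e_k'$ and to $e_k-e_k'$, with $a=q$ and $b=\max(K,q)$. The hypothesis again follows from (16). The two sums have equal means, so subtracting them gives
$$\|\operatorname{sym}(N_1N_2^T)\|_2\le C\gamma m.$$
Centering subtracts the product of the vectors $N_1\mathbf 1/\sqrt K$ and $N_2\mathbf 1/\sqrt K$. Bernstein's inequality and a $1/2$-net of size $5^l$ bound the length of each by $C(\sqrt q+q/\sqrt K)\le C\sqrt q$, with failure probability at most $m^{-8}/20$. Since $q\le C\gamma m$, the bound on $\Xi$ follows.

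*The product when $l>K-1$.* Put $\xi_k=N_2^Te_k/\sqrt m\in\mathbb R^K$. Given $e_k$, its coordinates are independent, with $\psi_1$ norm at most $C|e_k|/\sqrt m$. Apply (15) and (16) with $t=C\log(2m)$. This gives $\max_k|\xi_k|\le C\sqrt q$, with failure probability at most $m^{-8}/20$.

Now condition on $N_2$ with $\|N_2\|_2^2\le Cm$. The truncated vectors $\xi_k1\{|\xi_k|\le C\sqrt q\}$ are independent and satisfy Theorem 4 with $a=b=q\ge K$ and $L\le C$. Their second-moment matrices are at most $CI$. Consequently $\|N_2^TN_1\|_2^2\le Cmq$, which bounds $\Xi$. In both cases the total failure probability is at most $m^{-8}$.

*The weights.* On $\mathcal G$, the centered TSVD error has rank at most $2r$ and spectral norm at most $2\sqrt{\tau'}$. The column mean adds an expected squared error of at most $l/j$. Hence
$$\sum_k\mathbb E\|\check Q_k-Q_k\|_F^21_{\mathcal G}\le Cd/j.$$

Let $o_k=(\|\bar S_k-Q_k\|_2-\beta)_+$. Integrating (14) gives $\mathbb Eo_k^2\le Ce^{-p}/j$. Both clippings are Frobenius projections onto convex sets, and the outer set contains $Q_k$. The outer clipping also at most doubles the spectral distance to $Q_k$. Therefore
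$$\|\widetilde Q_k-Q_k\|_F\le\|\check Q_k-Q_k\|_F+\sqrt p\,o_k,\qquad\|\widetilde Q_k-Q_k\|_2\le\min\{1,4\beta+2o_k\}.$$
It follows that
$$\sum_k\mathbb E\|\widetilde Q_k-Q_k\|_F^21_{\mathcal G}\le Cd/j,\qquad\mathbb E\|\widetilde Q_k-Q_k\|_2^2\le Cp/j.\tag{17}$$

Since $\Delta_kZ=(Q_k-\widetilde Q_k)ZQ_k+\widetilde Q_kZ(Q_k-\widetilde Q_k)$,
$$\|\Delta_k\|_2\le2\|\widetilde Q_k-Q_k\|_2,\qquad\|\Delta_k\|_*\le\min\{l,\ 2\sqrt{lp}\,\|\widetilde Q_k-Q_k\|_F\}.$$
Finally, $\sum_kh_k=r+1$ and $\sum_kh_k^2=(r+1)h$. Cauchy–Schwarz and (17) give
$$w_i\le Cr\sqrt{\frac{K\min(d,Kp)}j}+C\min\Big\{(r+1)l,\ \sqrt{\frac{(r+1)hlpd}j}\Big\}.$$
The claim follows from $rK\le d$ and $(r+1)l\le2dl/m\le2d$. ∎
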